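\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title[Weighted Kaczmarz on square systems]{Faster Rates for the Weighted Randomized\\ Kaczmarz Method on Square Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The weighted randomized Kaczmarz method solves $Ax=b$ by projecting onto the $i$-th equation with probability proportional to $|\langle a_i,x_k\rangle-b_i|^p$. Steinerberger proved that the mean squared error decays at least like $(1-\gamma_p(A))^k$, where $\gamma_p(A)$ is the best constant for a single step, and left open whether this rate is optimal. We show that it is never optimal for a square matrix: for every $0<p<\infty$, one can replace $\gamma_p(A)$ by $(1+c_p)\gamma_p(A)$ with $c_p>0$ depending only on $p$. No such factor exists for general tall matrices. If $\|AA^\top-I\|\le\varepsilon$, the gain is unbounded as $\varepsilon\to0$: in high dimension the mean squared error decays by $\varepsilon^{2-o(1)}$ per $n$ steps, and no rule for selecting rows guarantees a better exponent.
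\end{abstract}

\maketitle

\section{Introduction}
Suppose $A\in\R^{m\times n}$ has rank $n$ and rows $a_1,\dots,a_m$ of Euclidean length 1, and we wish to recover $x$ from $Ax=b$. The method of Kaczmarz \cite{kac} enforces one equation at a time,
\begin{equation}\label{step}
x_{k+1}=x_k+(b_i-\langle a_i,x_k\rangle)a_i,
\end{equation}
and its speed depends on how $i$ is chosen. For a uniformly random index, Strohmer \& Vershynin \cite{strohmer} proved
$$\E\|x_k-x\|^2\le(1-\lambda)^k\|x_0-x\|^2,\qquad \lambda=\frac{\sigma_{\min}(A)^2}{m}.$$
Steinerberger \cite{stein} proposed to draw $i$ according to the $p$-th power of the residual and proved
\begin{equation}\label{old}
\E\|x_k-x\|^2\le(1-\gamma_p(A))^k\|x_0-x\|^2,
\end{equation}
where
$$\gamma_p(A)=\min_{z\ne0}J_p(z)\ge\lambda,\qquad J_p(z)=\frac{\|Az\|_{\ell^{p+2}}^{p+2}}{\|Az\|_{\ell^p}^p\|z\|^2}.$$
For $k=1$ this is best possible, since $J_p(z)$ is exactly the expected relative progress of a step taken from the error $z$. Whether \eqref{old} is the optimal rate is left open in \cite[\S 2.2]{stein}. The question is whether the error can stay near the minimizers of $J_p$ for a long time. We show that it can for some tall matrices and that it never can for a square one.

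\section{Results}
\subsection{The Algorithm.}
We study the algorithm of \cite{stein} without any modification. Fix $0<p<\infty$. Given $x_k\neq x$, we perform the step \eqref{step} with an index drawn according to
$$\Prob(i\mid x_k)=\frac{|\langle a_i,x_k\rangle-b_i|^p}{\|Ax_k-b\|_{\ell^p}^p}.$$
If $x_k=x$, the sequence stays there. Throughout, $\|\cdot\|$ is the Euclidean norm or the associated operator norm.

\subsection{The Result.}
The constant in \eqref{old} can be increased by a factor that depends on neither the matrix nor its size.

\begin{thm}\label{thm1}
For every $0<p<\infty$ there is $c_p>0$ such that, for all $n\ge2$, all invertible $A\in\R^{n\times n}$ with unit rows, all $x_0$ and all $k\ge0$,
$$\E\|x_k-x\|^2\le2\bigl(1-(1+c_p)\gamma_p(A)\bigr)^k\|x_0-x\|^2.$$
\end{thm}

A constant factor is the most that can hold for all square matrices (\S3.1), and the statement is false for general tall matrices (\S3.2). Our proof is by contradiction: it gives no numerical value for $c_p$ and says nothing about $p=\infty$.

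After restricting to the row space, the Theorem applies to all systems with at least two linearly independent rows and no dependent ones. By the standard duality between Kaczmarz steps and coordinate descent (see \cite[\S5]{nutini}), it also applies to residual-weighted Gauss--Seidel relaxation for every positive definite matrix with unit diagonal, with the error measured in the energy norm.

\subsection{The case of nearly orthogonal rows.}
Every square matrix has $\gamma_p(A)\le1/n$ (see \S4.1), so \eqref{old} never promises more than a factor $(1-1/n)^n\approx e^{-1}$ per $n$ steps. For uniform sampling this barrier is real. If $x_0$ violates only the first equation, nothing happens until that equation is drawn, and hence $\E\|x_k-x\|^2\ge(1-1/n)^k\|x_0-x\|^2$. The weighted method has no such barrier, however small $p$ is.

\begin{thm}\label{thm2}
Let $0<p<\infty$ and $0<\alpha<2$. There are $\varepsilon_0>0$ and $n_0$, depending only on $p$ and $\alpha$, with the following property. If $0<\varepsilon\le\varepsilon_0$, $n\ge n_0$, and $A\in\R^{n\times n}$ has unit rows and satisfies $\|AA^\top-I\|\le\varepsilon$, then for all $x_0$ and $k$
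$$\E\|x_k-x\|^2\le9\,\varepsilon^{\alpha k/n-2}\,\|x_0-x\|^2.$$
Conversely, let $\alpha>2$. For all sufficiently small $\varepsilon$ and large $n$ (in terms of $\alpha$), there are such a matrix and an $x_0\neq x$ for which every sequence of steps \eqref{step} satisfies
$$\|x_k-x\|^2\ge\tfrac12\,\varepsilon^{\alpha k/n}\|x_0-x\|^2\qquad\text{for all }k.$$
\end{thm}

On this class, the exponential rate of the weighted method exceeds both \eqref{old} and the actual worst-case rate of uniform sampling by a factor of at least $(2-o(1))\log(1/\varepsilon)$. To leading order it is optimal among all selection rules, including those that plan ahead.

\subsection{Related Results.}
The closest earlier result is \eqref{old}. The case $p=2$ also appears as the proportional rule of Gower, Molitor, Moorman \& Needell \cite{gower}. Coleman \cite{coleman} recently treated positive definite systems and, for $p=2$, expressed the gain over uniform sampling through the inverse participation ratio of the current residual. Bai \& Wu \cite{bai} and Haddock \& Ma \cite{haddock} study other partly greedy rules. These analyses estimate one step at a time, and an estimate of that kind which is valid for every error cannot improve on $\gamma_p(A)$. The preprint \cite{gower} announces a factor 2 over the uniform guarantee $\lambda$. This cannot hold step by step, since $A=I$ and $x_0-x=(1,\dots,1)$ give $\|x_k-x\|^2=n-k$. In any event, a constant gain over $\lambda$ would not imply Theorem \ref{thm1}, because $\gamma_p(A)/\lambda$ is unbounded (\S3.1).

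Nutini, Sepehry, Laradji, Schmidt, Koepke \& Virani \cite{nutini} proved the analogue of \eqref{old} for $p=\infty$. They also obtained multi-step bounds, which exploit exactly orthogonal pairs of rows. G\"urb\"uzbalaban, Ozdaglar, Vanli \& Wright \cite{gurb} compared sampling with and without replacement on a family of diagonally dominant matrices and found that the advantage of the latter grows with the diagonal dominance. Theorem \ref{thm2} is similar in spirit, and we use their family for its lower bound.

\section{Examples}
\subsection{Two nearly parallel rows.}
Let $m=n=2$ and $\langle a_1,a_2\rangle=\cos\phi$ with $\phi>0$ small, so that $\lambda=(1-\cos\phi)/2$. If $x_0$ satisfies the first equation, the method alternates between the two rows. Each step multiplies the squared error by
$$\cos^2\phi=(1-2\lambda)^2\ge1-4\gamma_p(A).$$
Thus $c_p\le3$. If we add $n-2$ orthonormal rows that are orthogonal to these two and let $\phi\to0$, then $\lambda$ is of order $\phi^2/n$ while $\gamma_p(A)$ is of order $\phi^2n^{-2/(p+2)}$.

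\subsection{A tall matrix.}
Fix $n\ge2$ and let the rows become equidistributed on the unit sphere as $m\to\infty$. Then $J_p$ converges uniformly to the constant $(p+1)/(p+n)$. For any small $c>0$ and all large $m$ we therefore have $J_p\le(1+c)\gamma_p(A)$ everywhere, and so
$$\E\|x_k-x\|^2\ge\bigl(1-(1+c)\gamma_p(A)\bigr)^k\|x_0-x\|^2.$$
Hence Theorem \ref{thm1} does not extend to all $m\ge n$.

\section{Proofs}
\subsection{Preliminaries}
From now on $A$ is square, $\gamma=\gamma_p(A)$, $q=p+2$ and $q'=q/(q-1)$. Positive constants $c,C$ depend only on $p$ and may change from line to line. Operations on vectors are taken coordinatewise, and we use the normalized notation
$$[f]=\frac1n\sum_{j=1}^nf_j,\qquad\|f\|_{L^q}=[|f|^q]^{1/q}.$$
Put
$$D(f)=\frac{[|f|^q]}{[|f|^p]},\quad D(0)=0,\qquad Q(f)=\gamma\|A^{-1}f\|^2.$$
The definition of $\gamma$ and H\"older's inequality give
\begin{equation}\label{basic}
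Q(f)\le D(f),\qquad\|f\|_{L^q}^2\le D(f),\qquad[|f|^p]\le D(f)^{p/2}.
\end{equation}
To an error $e$ we attach the residual $r=Ae$ and the coefficient vector $y$ defined by $e=A^\top y$. For $e_k=x_k-x$ we write $r^{(k)}$ and $y^{(k)}$. A step in row $i$ replaces $e$ by $e-r_ia_i$ and lowers $\|e\|^2$ by $r_i^2$. It replaces $y_i$ by $y_i-r_i$ and leaves the other coefficients unchanged. As in \cite{stein}, with $\E_k$ denoting expectation given the first $k$ steps,
\begin{equation}\label{onestep}
\E_kQ(r^{(k+1)})=Q(r^{(k)})-\gamma D(r^{(k)}).
\end{equation}

Since $A$ is square, every vector is a residual, and we may test $Q\le D$ on coordinatewise modifications of $r$. The $j$-th column of $A^{-1}$ has inner product 1 with $a_j$, so its length is at least 1. A random vector $f$ with independent coordinates thus satisfies
\begin{equation}\label{var}
\E Q(f)\ge Q(\E f)+\gamma\sum_j\operatorname{Var}f_j.
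\end{equation}
Taking random signs, for which $D(f)=1$, we find
$$\kappa:=n\gamma\le1.$$
Let $w=\kappa y$. Then $[wf]=\gamma\langle A^{-1}r,A^{-1}f\rangle$, so
\begin{equation}\label{dual}
[wr]=Q(r),\qquad[wf]^2\le Q(r)Q(f)\le Q(r)D(f).
\end{equation}
Given $g$ with $\|g\|_{L^q}=1$, let $f_j=\pm\max(|g_j|,1)$ have the sign of $w_j$. Then $D(f)\le2$ and $[wg]\le[wf]$. This gives the first of the following inequalities, and the second follows from it and $[wr]=Q(r)$:
\begin{equation}\label{wbound}
\|w\|_{L^{q'}}^2\le2Q(r),\qquad Q(r)\le2\|r\|_{L^q}^2.
\end{equation}
Finally, let $F(t)=|t|^q-|t|^p$, so that
\begin{equation}\label{F}
[F(f)]=[|f|^p]\,(D(f)-1).
\end{equation}
With $t_*=\sqrt{p/q}$, the function $F$ is strictly decreasing on $[0,t_*]$, we have $F'(t_*)=0$, and $F''(t)\ge t^p$ for $t\ge t_*$.

\subsection{Near-minimizers of $J_p$}
For $r\ne0$, call an index $j$ \emph{small} if $|r_j|<\frac12t_*\sqrt{Q(r)}$. Call it \emph{bad} if it is small or if $y_j/r_j<3/4$. If $j$ is not bad, then
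\begin{equation}\label{shrink}
|y_j-r_j|\le|y_j|-\tfrac12|r_j|.
\end{equation}

\begin{lemma}\label{lem1}
If $r\neq0$ and $D(r)=(1+\eta)Q(r)$, then at most $C\eta n$ indices are small and at most $C\eta/\gamma$ are bad.
\end{lemma}

\begin{proof}
By scaling we may assume $Q(r)=1$, and since $n\le1/\gamma$ we may assume $\eta\le1$. Obtain $f$ from $r$ by replacing each small coordinate by $\pm t_*$, with the sign of $w_j$. Then $[wf]\ge1$, so $[F(f)]\ge0$ by \eqref{dual} and \eqref{F}. Each replacement lowers $F$ by at least $F(t_*/2)-F(t_*)>0$, while $[F(r)]\le2^{p/2}\eta$. This proves the first claim.

Let $B$ be the set of bad indices that are not small. Now obtain $f$ from $r$ by flipping the sign of each coordinate in $B$ independently with probability $1/8$. Then $D(f)=1+\eta$, $\E f=r-\frac14r\one_B$, and $\operatorname{Var}f_j=\frac7{16}r_j^2$ for $j\in B$. Since $Q(\E f)\ge2[w\,\E f]-1$, inequality \eqref{var} gives
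$$1+\eta\ge1-\frac\gamma2\sum_{j\in B}y_jr_j+\frac{7\gamma}{16}\sum_{j\in B}r_j^2\ge1+\frac\gamma{16}\sum_{j\in B}r_j^2\ge1+c\gamma|B|.\qedhere$$
\end{proof}

The next Lemma says that nearby near-minimizers have almost the same absolute values, although their signs may differ. The proof uses the familiar principle that separable problems with many variables behave like convex ones (see Aubin \& Ekeland \cite{aubin}). Here and below we consider sequences of matrices and suppress the index of the sequence. We write $t_+=\max(t,0)$.

\begin{lemma}\label{lem2}
Consider a sequence of matrices with $n\to\infty$ and residuals with $Q(r)=1$ and $D(r)\to1$. There are vectors $s$ with $\min_js_j\ge t_*$ and $\|s\|_{L^q}=O(1)$ such that, uniformly in $f\in\R^n$,
$$\bigl\||f|-s\bigr\|_{L^q}^q\le C\,[F(f)]_++C\,(1-[wf])_++o(1).$$
\end{lemma}

\begin{proof}
We first observe that for numbers $s\ge t_*$ and $t\ge0$,
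\begin{equation}\label{breg}
F(t)-F(s)-F'(s)(t-s)\ge c|t-s|^q.
\end{equation}
For $t\ge t_*$ this follows from Taylor's formula and $F''(u)\ge u^p$. For $t<t_*$, the left side exceeds its value at $t=t_*$ by at least $F(t)-F(t_*)\ge c(t_*-t)^2\ge c(t_*-t)^q$, which suffices.

We may assume $D(r)\le2$, so that $Z=[|r|^p]\le C$. Define $s_j\ge t_*$ by $F'(s_j)=2Z|w_j|$, and let $v_j=\pm s_j$ have the sign of $w_j$. Since $F'(t)\ge2t^{q-1}$ for $t\ge1$, the bound \eqref{wbound} gives $\|s\|_{L^q}\le C$. Put
$$\Lambda(f)=[F(f)]-2Z[wf].$$
Applying \eqref{breg} with $t=|f_j|$ yields
\begin{equation}\label{coerc}
\Lambda(f)-\Lambda(v)\ge c\bigl\||f|-s\bigr\|_{L^q}^q.
\end{equation}

We claim that $\Lambda(v)\ge\Lambda(r)-o(1)$. Fix $0<\theta<1$ and let $g_j$ be $v_j$ with probability $\theta$ and $r_j$ otherwise, independently. By \eqref{dual} we have $D(g)\ge2[wg]-1$, and hence
$$[F(g)]\ge2[|g|^p]\,([wg]-1).$$
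The covariance of $[|g|^p]$ and $[wg]$ is at most, in absolute value,
$$\frac1n\max_j(s_j^p+|r_j|^p)\,[|w||v-r|]\le Cn^{p/q-1}=o(1).$$
Taking expectations and using $[F(r)]=o(1)$, we obtain
$$\theta[F(v)-F(r)]\ge2(Z+O(\theta))\,\theta[w(v-r)]-o(1).$$
Thus $\liminf(\Lambda(v)-\Lambda(r))\ge-C\theta$ for every $\theta$, which is the claim. Since $[F(r)]\ge0$, we also have $\Lambda(f)-\Lambda(r)\le[F(f)]+2Z(1-[wf])$, and the Lemma follows from \eqref{coerc}.
\end{proof}

\subsection{The absolute values cannot stay fixed}
We now run the method in continuous time: the error $e(t)$ takes a step in row $j$ at rate $|r_j(t)|^p$. Its successive values have the law of $(e_k)$. Set $T=2t_*^{-p}$.

\begin{lemma}\label{lem3}
There is no sequence of matrices, initial errors, vectors $s$ with $\min_js_j\ge t_*$ and $\|s\|_{L^q}=O(1)$, and stopping times $\tau\le T$ of the process $e(t)$ such that
$$\Prob(\tau<T)\to0\qquad\text{and}\qquad\E\int_0^\tau\bigl\||r(t)|-s\bigr\|_{L^q}^q\,dt\to0.$$
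\end{lemma}

The idea is to couple two runs. The difference of their residuals would have entries close to $0$ or $\pm2s_j$. We show that it is also close to a sum of independent signs whose fourth moment is too small for that.

\begin{proof}
Suppose there is such a sequence. After passing to a subsequence, the empirical distribution of the $s_j$ converges weakly. Let $\sigma\ge t_*$ be the smallest point in the support of the limit and let $S=\{j:s_j<1.1\sigma\}$. Then $\liminf|S|/n>0$.

\emph{Step 1: the coupling.} For each row $j$ take an independent Poisson process of points $(t,u)\in[0,T]\times(0,\infty)$ with intensity $2\,dt\,du$. Mark the points independently with pairs of uniform signs $(\zeta,\zeta')$, where $\zeta,\zeta'$ are independent if $j\in S$ and equal if $j\notin S$. Put $\xi=(\zeta-\zeta')/2$. We define processes $e,e',N$ with $e(0)=e'(0)=e_0$ and $N(0)=0$, and write $r=Ae$, $r'=Ae'$, $h=AN$. At a point of row $j$ we update
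\begin{align*}
e&\mapsto e-\tfrac12(r_j-\zeta|r_j|)a_j&&\text{if }u\le|r_j|^p,\\
e'&\mapsto e'-\tfrac12(r'_j-\zeta'|r'_j|)a_j&&\text{if }u\le|r'_j|^p,\\
N&\mapsto N-(\tfrac12h_j-\xi s_j)a_j&&\text{if }u\le s_j^p.
\end{align*}
Depending on $\zeta$, the first update is either a Kaczmarz step or nothing. So $e$ and $e'$ both have the law of the method in continuous time. Let $\tau,\tau'$ be their stopping times. For a fixed matrix, $e$, $e'$ and all jump rates are bounded, and $\|N\|$ is at most a constant times a Poisson variable. This justifies the uses of Dynkin's formula below.

\emph{Step 2: the moments of $h$.} Fix $i$ and $t$, and condition on the rows $j_1,\dots,j_M$ in which $N$ is updated up to time $t$. Define vectors $z_l$ backwards by
$$z_M=a_i,\qquad z_{l-1}=z_l-\tfrac12\chi_la_{j_l},\qquad\chi_l=\langle z_l,a_{j_l}\rangle.$$
Unrolling the recursion for $N$ gives $h_i(t)=\sum_l\xi_ls_{j_l}\chi_l$. From $\|z_{l-1}\|^2=\|z_l\|^2-\frac34\chi_l^2$ we get $\sum_l\chi_l^2\le4/3$. Conditionally, $h_i(t)$ is therefore a linear combination of independent signs with variance
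$$V=\frac12\sum_{l:\,j_l\in S}s_{j_l}^2\chi_l^2\le\frac23(1.1\sigma)^2\le\sigma^2.$$
Its conditional fourth moment is at most $3V^2$, and so
\begin{equation}\label{fourth}
\E h_i(t)^4\le3\sigma^2\,\E h_i(t)^2.
\end{equation}
By Khintchine's inequality, each moment of $h_i(t)$ is bounded uniformly in $i$, $t$ and along the sequence.

\emph{Step 3: $h$ is close to $r-r'$.} Let $W=e-e'-N$ and $d=AW=r-r'-h$. At a point of row $j$ we have $W\mapsto W-\Delta a_j$, where
\begin{gather*}
2\Delta=\one_{u\le s_j^p}\,d_j+\rho-\rho',\\
\rho=\one_{u\le|r_j|^p}(r_j-\zeta|r_j|)-\one_{u\le s_j^p}(r_j-\zeta s_j),
\end{gather*}
and $\rho'$ is defined in the same way from $r'_j,\zeta'$. Let a bar denote the average over the marks. Using $|\mu^p-\nu^p|\le C|\mu-\nu|(\mu+\nu)^{p-1}$ for $\mu\ge0$ and $\nu>0$, we find
\begin{align*}
\Bigl|\int_0^\infty\overline\rho\,du\Bigr|=\bigl||r_j|^p-s_j^p\bigr||r_j|&\le C\bigl||r_j|-s_j\bigr|(|r_j|+s_j)^{p},\\
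\int_0^\infty\overline{\rho^2}\,du&\le C\bigl||r_j|-s_j\bigr|(|r_j|+s_j)^{p+1}.
\end{align*}
The drift of $\|W\|^2$ is $\sum_j\int_0^\infty(2\overline{\Delta^2}-4\overline\Delta d_j)\,du$, and $2\Delta^2\le\one_{u\le s_j^p}d_j^2+2\rho^2+2\rho'^2$. The drift of $\|W\|^2/n$ is thus at most
$$-[s^pd^2]+C\Bigl[\bigl(\bigl||r|-s\bigr|+\bigl||r'|-s\bigr|\bigr)\,(s+|r|+|r'|+|h|)^{q-1}\Bigr].$$
Integrate up to $\tau\wedge\tau'$ and take expectations. The second term contributes $o(1)$ by H\"older's inequality, the hypothesis and Step 2. Since $W(0)=0$, we conclude that
\begin{equation}\label{close}
\E\int_0^{\tau\wedge\tau'}[s^pd^2]\,dt\to0.
\end{equation}

\emph{Step 4: $h$ tends to zero.} In this step, let $j$ and $t\in[0,T]$ also be chosen uniformly and independently, so that $h=h_j(t)$ is a single random variable, and likewise for $d,r,r',s$. By \eqref{close} and the hypothesis, $d$, $|r|-s$ and $|r'|-s$ tend to $0$ in probability. So does $(\sigma-s)_+$. The distance from $|h|$ to $\{0\}\cup[2\sigma,\infty)$ therefore tends to $0$ in probability. By \eqref{fourth} and bounded convergence,
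$$\sigma^2\,\E h^2\le\E\,h^2(4\sigma^2-h^2)\le\E\,h^2(4\sigma^2-h^2)_+\to0.$$
All moments of $h$ are bounded, so $\E|h|^q\to0$. H\"older's inequality then gives $\E s^ph^2\to0$.

\emph{Step 5: the contradiction.} Write $N=A^\top v$, so that $\|N\|^2=n[vh]$. At rate $2s_j^p$, the coefficient $v_j$ decreases by $\frac12h_j-\xi s_j$. This quantity has mean $\frac12h_j$ and second moment $\frac14h_j^2+\frac12s_j^2\one_S(j)$ with respect to the marks. Hence
\begin{align*}
\frac d{dt}\,\frac{\E\|N\|^2}n&=[s^q\one_S]-\frac32\E[s^ph^2],\\
\frac d{dt}\,\E[s^{-p}v^2]&=-\frac{2\,\E\|N\|^2}n+[s^2\one_S]+\frac12\E[h^2].
\end{align*}
By Step 4, the first identity gives $\E\|N(t)\|^2/n=t[s^q\one_S]-o(1)$ uniformly on $[0,T]$. Integrating the second and using $Ts_j^p\ge2$, we get
$$0\le-T^2[s^q\one_S]+T[s^2\one_S]+o(1)\le-Tt_*^2\,\frac{|S|}n+o(1).$$
This contradicts $\liminf|S|/n>0$.
\end{proof}

\subsection{Proof of Theorem \ref{thm1}}
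\begin{proof}
Suppose the Theorem is false. Then there is a sequence of numbers $0<\delta\le1/4$ with $\delta\to0$ and of matrices for which
\begin{equation}\label{goal}
\E\|e_k\|^2\le2\vartheta^k\|e_0\|^2,\qquad\vartheta=1-(1+\delta)\gamma,
\end{equation}
fails for some $e_0$ and $k$. Since $\gamma\le1/2$, we have $\vartheta\ge(1-\gamma)(1-2\delta\gamma)$, and so
\begin{equation}\label{theta}
\vartheta^k\ge(1-\gamma)^k(1-2\delta\gamma k)\ge\tfrac12(1-\gamma)^k\qquad\text{for }k\le1/\gamma.
\end{equation}
For $k\ge1$ one coordinate of $r^{(k)}$ vanishes, so Lemma \ref{lem1} gives $D(r^{(k)})\ge(1+c/n)Q(r^{(k)})$. If $\delta\le c/n$, this implies \eqref{goal} by \eqref{onestep} and \eqref{theta}. Therefore $n\to\infty$.

Let $X_k=D(r^{(k)})-Q(r^{(k)})\ge0$. We claim that for every integer $1\le K\le1/\gamma$ there is an initial error with
\begin{equation}\label{slow}
Q(r^{(0)})=1,\qquad X_0\le\delta,\qquad\sum_{k<K}\E X_k\le2\delta K.
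\end{equation}
Indeed, if $Q(r^{(0)})=1$, then \eqref{onestep} gives
$$\E Q(r^{(1)})=1-\gamma-\gamma X_0,\qquad\E Q(r^{(K)})\le(1-\gamma)^K\Bigl(1-\gamma\sum_{k<K}\E X_k\Bigr).$$
If the claim were false, every $e_0$ would satisfy $\E\|e_l\|^2\le\vartheta^l\|e_0\|^2$ for $l=1$ or for $l=K$. But \eqref{goal} holds for $k\le K$ by \eqref{old} and \eqref{theta}, and it would follow for all $k$ by induction and the Markov property. This proves the claim. After passing to a subsequence, we are in one of two cases.

\emph{Case 1: $\kappa\ge\kappa_0>0$.} Use \eqref{slow} with $K=\lfloor1/(4\gamma)\rfloor$, so that $n/5\le K\le n/\kappa_0$ for large $n$. Let $\tau$ be the minimum of $K$ and the first $k$ with $Q(r^{(k)})<1/4$. The sequence $Q(r^{(k)})$ is nonincreasing and
$$\E(1-Q(r^{(K)}))\le\gamma K(1+2\delta)\le3/8.$$
By Markov's inequality, $\E\tau\ge K/2\ge n/10$.

Fix $\theta>0$ and put $U_k=[\exp(-\theta|y^{(k)}|)]$. By \eqref{wbound} we have $[|y^{(k)}|]\le2/\kappa_0$, so Jensen's inequality gives $e^{-2\theta/\kappa_0}\le U_k\le1$. Since a step changes only one coefficient, $|U_{k+1}-U_k|\le1/n$.

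Suppose $k<\tau$ and $X_k\le\sqrt\delta$, and write $r=r^{(k)}$. The following estimates are uniform over such states. By Lemma \ref{lem1}, the set $B$ of bad indices has $|B|/n\le C\sqrt\delta/\kappa_0=o(1)$. By H\"older's inequality and \eqref{wbound}, the probability of selecting a bad index is
$$\frac{[|r|^p\one_B]}{[|r|^p]}\le\Bigl(\frac{|B|}n\Bigr)^{2/q}\frac{D(r)}{\|r\|_{L^q}^2}\le16\Bigl(\frac{|B|}n\Bigr)^{2/q}=o(1).$$
Every other index has $|r_j|\ge t_*/4$. It is selected with probability at least $c/n$ by \eqref{basic}, and then $|y_j|$ drops by at least $t_*/8$ by \eqref{shrink}. Consequently
$$n\,\E_k(U_{k+1}-U_k)\ge c(e^{\theta t_*/8}-1)U_k-o(1).$$
As $U_k$ is bounded below and has increments at most $1/n$, this implies
$$n\,\E_k\log\frac{U_{k+1}}{U_k}\ge c(e^{\theta t_*/8}-1)-o(1).$$
The expected number of $k<K$ with $X_k>\sqrt\delta$ is at most $2\sqrt\delta K=o(n)$, and each of these steps changes $\log U_k$ by $O(1/n)$. Summing over $k<\tau$ and passing to the limit, we obtain
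$$\frac{2\theta}{\kappa_0}\ge\frac c{10}(e^{\theta t_*/8}-1),$$
which is false for large $\theta$.

\emph{Case 2: $\kappa\to0$.} Use \eqref{slow} with $K=\lfloor n\min(\kappa^{-1},\delta^{-1/2})\rfloor$. Then $K/n\to\infty$ and $\sum_{k<K}\E X_k=o(n)$. Let $w=\kappa y^{(0)}$, and let $s$ be the vector that Lemma \ref{lem2} attaches to $r^{(0)}$. Run the method in continuous time. Let $\tau$ be the minimum of $T$, the time of the $K$-th step, and the first time at which $[wr(t)]<1-\sqrt\kappa$.

The mean time spent in a state $r^{(k)}\neq0$ is $1/(n[|r^{(k)}|^p])$. Moreover $[F(r^{(k)})]\le[|r^{(k)}|^p]X_k$, by \eqref{F} and $Q(r^{(k)})\le1$. Hence
$$\E\int_0^\tau[F(r(t))]_+\,dt\le\frac1n\sum_{k<K}\E X_k\to0,$$
and Lemma \ref{lem2} yields
$$\E\int_0^\tau\bigl\||r(t)|-s\bigr\|_{L^q}^q\,dt\to0.$$
In particular $\E\int_0^\tau\|r(t)\|_{L^q}^q\,dt=O(1)$. The expected number of steps up to time $\tau$ is therefore
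$$n\,\E\int_0^\tau[|r(t)|^p]\,dt=O(n)=o(K).$$
A step in row $j$ changes $[wr(t)]=\gamma\langle e_0,e(t)\rangle$ by $-\gamma r_j(t-)r_j(0)$. The expected total variation of $[wr(t)]$ on $[0,\tau]$ is thus
$$\kappa\,\E\int_0^\tau\bigl[|r(t)|^{q-1}|r(0)|\bigr]\,dt=O(\kappa)=o(\sqrt\kappa).$$
Since $[wr(0)]=1$, Markov's inequality applied to these two estimates gives $\Prob(\tau<T)\to0$. This contradicts Lemma \ref{lem3}.
\end{proof}

\subsection{Proof of the First Part of Theorem \ref{thm2}}
\begin{proof}
A typical step shrinks one coefficient $y_i$ by a factor of about $\varepsilon$, so we measure progress by a regularized geometric mean. Write $\alpha=2(1-4\beta)$ with $0<\beta<1/4$, and put
$$L=\log(1/\varepsilon),\qquad\omega=\tfrac14\beta\min(p,1),\qquad n_0=6/\omega.$$
Throughout, $\varepsilon$ is sufficiently small in terms of $p$ and $\beta$. For an error $e$ let $R=\|e\|/\sqrt n$ and $v=y-r=(I-AA^\top)y$. Then
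$$\|y\|_{L^2}\le2R,\qquad\|r\|_{L^2}\ge R/2,\qquad\|v\|_{L^2}\le2\varepsilon R.$$
Define
$$\Phi(e)=R^{2\beta}\prod_{j=1}^n(|y_j|+\varepsilon R)^{2(1-\beta)/n}.$$
We have $\varepsilon^2R^2\le\Phi(e)\le9R^2$, the upper bound by the inequality of arithmetic and geometric means. It therefore suffices to prove that $\E_k\Phi(e_{k+1})\le\varepsilon^{\alpha/n}\Phi(e_k)$.

By homogeneity assume $R=1$. A step in row $i$ replaces $R^2$ by $1-r_i^2/n$ and $y_i$ by $v_i$. It multiplies $\Phi$ by at most $\varepsilon^{\alpha/n}\exp(-G_i/n)$, where
$$G_i=\beta r_i^2-2(1-\beta)\log\varrho_i-\alpha L,\qquad\varrho_i=\frac{|v_i|+\varepsilon}{|y_i|+\varepsilon}\le1+\frac{|r_i|}\varepsilon.$$
In particular $\log\varrho_i\le L+|r_i|$. We distinguish three kinds of rows.
\begin{enumerate}
\item If $|r_i|>L$, then $G_i\ge\beta r_i^2-6|r_i|\ge\beta r_i^2/2$.
\item If $\varepsilon^\beta\le|r_i|\le L$ and $|v_i|\le\varepsilon^{1-\beta}$, then $|y_i|\ge\varepsilon^\beta/2$ and $\varrho_i\le4\varepsilon^{1-2\beta}\le\varepsilon^{1-3\beta}$. Since $2(1-\beta)(1-3\beta)\ge\alpha$, we get $G_i\ge\beta r_i^2$.
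\item The remaining rows form a set $B$ on which $|r_i|\le L$ and $G_i\ge-6L$. By Chebyshev's inequality, at most $4\varepsilon^{2\beta}n$ rows have $|v_i|>\varepsilon^{1-\beta}$. Hence
$$[|r|^p\one_B]\le\varepsilon^{\beta p}+4L^p\varepsilon^{2\beta}\le\varepsilon^{2\omega}.$$
\end{enumerate}
For $i\notin B$ we use $r_i^2\le n$ to get $\exp(-G_i/n)-1\le-\beta r_i^2/(4n)$. For $i\in B$ we use $n\ge6/\omega$ to get $\exp(-G_i/n)-1\le6L\varepsilon^{-\omega}/n$. Since $[|r|^q]\ge2^{-q}$, it follows that
$$n\bigl[|r|^p(\exp(-G/n)-1)\bigr]\le-\frac\beta4\bigl(2^{-q}-L^2\varepsilon^{2\omega}\bigr)+6L\varepsilon^\omega\le0.$$
Row $i$ is selected with probability proportional to $|r_i|^p$, so the mean of $\exp(-G_i/n)$ is at most 1, as required.
\end{proof}

\subsection{Proof of the Second Part of Theorem \ref{thm2}}
\begin{proof}
Let $A$ be the positive square root of the matrix with diagonal entries 1 and off-diagonal entries $-\varepsilon/(n-1)$. Then $A$ has unit rows and $\|AA^\top-I\|=\varepsilon$. A step in row $i$ replaces $y_i$ by $\varepsilon$ times the mean of the other coefficients.

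Put $t=\varepsilon^{\alpha/(2n)}$ and $\mu=(\alpha-2)/(2\alpha)$, and let $n\ge1/\mu$. Keeping only the terms with $j\le\mu n$, we see that for small $\varepsilon$
\begin{equation}\label{mean}
\frac\varepsilon{n-1}\sum_{j=1}^{n-1}t^j\ge\frac\mu2\,\varepsilon^{1+(\alpha-2)/4}\ge\varepsilon^{\alpha/2}=t^n.
\end{equation}
Start from $y^{(0)}=(1,t,\dots,t^{n-1})$. We claim that the entries of $y^{(k)}$, sorted in decreasing order, are at least $t^k,\dots,t^{k+n-1}$. Suppose this holds for $k$. Whichever row is selected, the other $n-1$ entries are, after sorting, at least $t^{k+1},\dots,t^{k+n-1}$. By \eqref{mean} the new entry is at least $t^{k+n}$, which proves the claim for $k+1$. Thus $\|y^{(k)}\|\ge t^k\|y^{(0)}\|$, and
$$\|e_k\|^2\ge\frac{1-\varepsilon}{1+\varepsilon}\,t^{2k}\|e_0\|^2\ge\frac12\,\varepsilon^{\alpha k/n}\|e_0\|^2.\qedhere$$
\end{proof}

\end{document}
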